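\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\vecc}{\boldsymbol{c}}
\newcommand{\vecp}{\boldsymbol{p}}
\newcommand{\vect}{\boldsymbol{t}}
\newcommand{\vecx}{\boldsymbol{x}}
\newcommand{\topt}{\boldsymbol{t}^{\mathrm{a}}}
\newcommand{\lone}[1]{\Vert #1\Vert_1}
\DeclareMathOperator{\kl}{\mathbb{D}}

\title{A Short Proof of the Error Bound for\\
Greedy Distribution Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution $\vect$ with $n$ positive masses is to be replaced by an
$M$-type distribution $\vecp$, where $M\ge n$. Geiger and B\"ocherer showed
that a greedy algorithm minimizes the informational divergence
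$\kl(\vect\Vert\vecp)$, and they bounded the minimum in terms of $\vect$ and
$M$. Both results are derived here by one short argument. The greedy solution
stays optimal among real allocations when the logarithm is interpolated
linearly between the integers, so only a scalar interpolation error has to be
estimated. No rounding, variational distance, or reverse Pinsker inequality is
needed. The argument lowers the constant $\log(2)/2$ in the bound to $1/4$.
A further calculation gives the best constant valid for all $n$, $M$, and
$\vect$, which is approximately $0.0886$.
\end{abstract}

\section{Introduction}
Let $\vect=(t_1,\dots,t_n)$ be a \emph{target distribution} with positive
entries, and let $M\ge n$ be an integer. A distribution $\vecp$ is
\emph{$M$-type} if $M\vecp$ has integer entries. We write $\topt$ for an
$M$-type distribution that minimizes the informational divergence
\begin{equation}
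 \kl(\vect\Vert\vecp):=\sum_{i=1}^n t_i\log\frac{t_i}{p_i}.
\end{equation}
All logarithms are natural. In data compression, $\kl(\vect\Vert\topt)$ is the
rate lost by an ideal coder whose probability table holds only multiples
of $1/M$.

Geiger and B\"ocherer proved that $\topt$ can be computed
greedily~\cite[Prop.~1]{GB}. Their main estimate~\cite[Prop.~2]{GB} is
\begin{equation}\label{eq:GB}
 \kl(\vect\Vert\topt)\le\log\nu
 +\frac{\log 2}{2}\left(1-\nu\left(1-\frac nM\right)\right)
\end{equation}
where $\nu=\nu(M)>0$ solves
\begin{equation}\label{eq:nu}
 \sum_{i=1}^n t_i^*=1,\qquad
 t_i^*:=\max\left\{\frac{t_i}{\nu},\frac1M\right\}.
\end{equation}
Their proof rounds $\vect^*$ to the $M$-type distribution nearest in
variational distance and splits the resulting divergence in two by a
Pythagorean-type identity. One part is at most $\log\nu$. The other is treated
with Verd\'u's reverse Pinsker inequality~\cite[Thm.~7]{Verdu}, a property of
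optimal rounding from~\cite{BG}, and a bound on the rounding error of
sub-probability distributions; see~\cite[Lem.~3--6]{GB}.

We know of no other proof of~\eqref{eq:GB}, but two recent papers are closely
related. Szewczyk~\cite[Thm.~2]{Szewczyk} showed by a short argument that the
supremum of $\kl(\vect\Vert\topt)$ over all targets is $\log\frac{M}{M-n+1}$.
Luo, Gabrys, and Farnoud~\cite[Thm.~16]{LGF} obtained the same value in a
setting where $n$ divides $M$. This result does not imply~\eqref{eq:GB}. For
instance, if $n\ge2$ and all $t_i\ge1/M$, then~\eqref{eq:GB} gives
$n\log(2)/(2M)$, which is less than $(n-1)/M\le\log\frac{M}{M-n+1}$. From the
covering radius of the type lattice, Luo et al.\ also derived the bound
$n/(4M)$ for targets in a Voronoi cell that lies entirely within the
simplex~\cite[Lem.~5 and Sec.~5.3]{LGF}.

This note proves~\eqref{eq:GB} for every positive target and every $M\ge n$,
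with a smaller constant. In Sec.~\ref{sec:greedy}, we state the optimality of
the greedy algorithm in a form that admits non-integer competitors. This fact
is classical, and its proof takes a few lines. Our contribution, in
Sec.~\ref{sec:bound}, is to apply it directly to the competitor $M\vect^*$,
which then need not be rounded at all. What remains follows from
$\log u\le u-1$. The same argument leads to the best possible constant. All
proofs are in the Appendix, and none of them relies on the cited works.

\section{Greedy Optimization over Real Allocations}\label{sec:greedy}
Fix a \emph{pre-allocation} $\vecc_0=(c_{1,0},\dots,c_{n,0})\in\mathbb{N}_0^n$
with $\lone{\vecc_0}\le M$. For integers $k>c_{i,0}$, let
$\delta_i(k)\in\mathbb{R}$ be the cost of giving a $k$-th unit to index $i$.
We call $\vecx\in\mathbb{R}^n$ a \emph{real allocation} if $x_i\ge c_{i,0}$
for all $i$ and $\sum_i x_i=M$. Fractions of a unit are charged
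proportionally, so the cost of $\vecx$ is
\begin{equation}
 U(\vecx):=\sum_{i=1}^n\int_{c_{i,0}}^{x_i}\delta_i(\lceil s\rceil)\,ds.
\end{equation}
For integer $\vecx$, this equals the cost
$\sum_i\sum_{k=c_{i,0}+1}^{x_i}\delta_i(k)$ used in~\cite{GB}.

\begin{algorithm}[Greedy allocation]\label{alg:greedy}
Start from $k_i=c_{i,0}$, $i=1,\dots,n$. While $\sum_i k_i<M$, pick any index
$j$ for which $\delta_j(k_j+1)$ is smallest and increase $k_j$ by one. Output
$\vecc=(k_1,\dots,k_n)$.
\end{algorithm}

\begin{proposition}\label{prop:greedy}
If every $\delta_i$ is non-decreasing, then the output $\vecc$ of
Algorithm~\ref{alg:greedy} satisfies $U(\vecc)\le U(\vecx)$ for every real
allocation $\vecx$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:greedy}.
\end{proof}

\begin{remark}
For integer $\vecx$, this is~\cite[Prop.~1]{GB}. The greedy rule and the
threshold argument that we use for it belong to classical marginal
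analysis~\cite{Gross,Fox}. Passing from a separable convex integer problem to
its piecewise linear extension is also standard; see, e.g.,~\cite{HS,GP}.
\end{remark}

\section{$M$-Type Approximation: Bound and Best Constant}\label{sec:bound}
Let $\ell$ be the function that agrees with $\log$ at the positive integers
and is linear in between:
\begin{equation}
 \ell(m+\theta):=(1-\theta)\log m+\theta\log(m+1)
\end{equation}
for integers $m\ge1$ and $0\le\theta<1$. We run Algorithm~\ref{alg:greedy}
with $c_{i,0}=1$ and the increasing costs $\delta_i(k)=t_i\log\frac{k-1}{k}$,
$k\ge2$. Then
\begin{equation}\label{eq:Ulog}
 U(\vecx)=-\sum_{i=1}^n t_i\,\ell(x_i).
\end{equation}
An $M$-type distribution with a zero entry has infinite divergence, and every
other one satisfies $\kl(\vect\Vert\vecp)=\sum_i t_i\log(Mt_i)+U(M\vecp)$. By
Proposition~\ref{prop:greedy}, we may therefore take $\topt=\vecc/M$.

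Equation~\eqref{eq:nu} always has a solution, since the sum in it is
continuous in $\nu$, is at least $1$ at $\nu=1$, and equals $n/M\le1$ at
$\nu=M$. If there are several solutions, as happens for $M=n$, any of them may
be used.

\begin{proposition}[Error Bound]\label{prop:bound}
Let $\vect$ be positive, let $M\ge n$, and let $\nu>0$ solve~\eqref{eq:nu}.
Then
\begin{equation}\label{eq:bound}
 \kl(\vect\Vert\topt)\le\log\nu
 +\frac14\left(1-\nu\left(1-\frac nM\right)\right).
\end{equation}
The factor multiplying $1/4$ is positive. Since $1/4<\log(2)/2$, the
bound~\eqref{eq:GB} follows.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:bound}.
\end{proof}

\begin{remark}
If all $t_i\ge1/M$, then $\nu=1$ solves~\eqref{eq:nu}, and~\eqref{eq:bound}
reads $\kl(\vect\Vert\topt)\le n/(4M)$. As $u/2\le\log(1+u)$ for $0\le u\le1$,
this also yields the large-$M$ bound $\log(1+\frac{n}{2M})$ on
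$\kl(\vect\Vert\topt)$ from~\cite[eq.~(5)]{GB}.
\end{remark}

The next result is not needed for~\eqref{eq:GB}. It shows that the
interpolation error $\log x-\ell(x)$ determines the constant exactly.

\begin{proposition}[Best Constant]\label{prop:sharp}
The smallest number that can replace $1/4$ in~\eqref{eq:bound},
simultaneously for all $n$, all $M\ge n$, and all positive $\vect$, is
\begin{equation}
 \kappa:=\max_{1\le x\le2}x\bigl(\log x-(x-1)\log2\bigr)\approx0.0886.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:sharp}.
\end{proof}

\section{Outlook}
Proposition~\ref{prop:greedy} applies to any cost $\sum_i f_i(x_i)$ with
real-valued convex $f_i$. It shows that the greedy solution exceeds the cost
of a real allocation $\vecx$ by at most the sum of the errors made in
interpolating each $f_i$ linearly at $x_i$. Bounds for other separable convex
error measures can thus be sought one coordinate at a time.

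The lower bound in Proposition~\ref{prop:sharp} uses alphabets of arbitrary
size. We have not determined the best constant for a fixed $n$.

\appendices
\section{Proof of Proposition~\ref{prop:greedy}}\label{proof:greedy}
The quantity $\min_i\delta_i(k_i+1)$ never decreases while the algorithm runs,
and each step pays its current value. Let $\lambda:=\min_i\delta_i(c_i+1)$ be
its final value. Then $\delta_i(k)\le\lambda$ for $c_{i,0}<k\le c_i$, and
$\delta_i(k)\ge\lambda$ for $k>c_i$. Hence, whether $x_i$ lies above or below
$c_i$,
\begin{equation}
 \int_{c_i}^{x_i}\delta_i(\lceil s\rceil)\,ds\ge\lambda(x_i-c_i).
\end{equation}
Summing over $i$ gives $U(\vecx)-U(\vecc)\ge\lambda(M-M)=0$.\qed

\section{Proof of Proposition~\ref{prop:bound}}\label{proof:bound}
For $x\ge1$, write $x=m+\theta$ with $m=\lfloor x\rfloor$. Using first
$\log u\le u-1$, and then $\theta(1-\theta)\le1/4$ and $x\le m(m+1)$, we get
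\begin{align}
 \log x-\ell(x)
 &=(1-\theta)\log\frac xm+\theta\log\frac{x}{m+1}\notag\\
 &\le\theta(1-\theta)\left(\frac1m-\frac1{m+1}\right)
 \le\frac1{4x}.\label{eq:chord}
\end{align}
By~\eqref{eq:nu}, the numbers $x_i:=\max\{Mt_i/\nu,1\}$ form a real
allocation. Therefore
\begin{align}
 \kl(\vect\Vert\topt)
 &=\sum_i t_i\bigl(\log(Mt_i)-\ell(c_i)\bigr)\notag\\
 &\stackrel{(a)}{\le}\log\nu+\sum_i t_i\bigl(\log x_i-\ell(x_i)\bigr)\notag\\
 &\stackrel{(b)}{\le}\log\nu+\frac14\sum_i\frac{t_i}{x_i}\notag\\
 &\stackrel{(c)}{=}\log\nu+\frac14\left(1+\frac{n\nu}{M}-\nu\right)
 \label{eq:chain}
\end{align}
where
\begin{itemize}
 \item[$(a)$] uses $Mt_i\le\nu x_i$ and Proposition~\ref{prop:greedy} for the
 cost~\eqref{eq:Ulog},
 \item[$(b)$] is~\eqref{eq:chord}, and
 \item[$(c)$] follows by summing
 \[
  \frac{t_i}{x_i}=\min\left\{t_i,\frac\nu M\right\}
  =t_i+\frac\nu M-\frac{\nu x_i}{M}.
 \]
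\end{itemize}
This is~\eqref{eq:bound}, and the factor multiplying $1/4$ equals
$\sum_i t_i/x_i>0$.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{proof:sharp}
Put $g(x):=x(\log x-\ell(x))$, so that $\kappa$ is the maximum of $g$ on
$[1,2]$. Since $\log u\ge1-1/u$, we have
$\kappa\ge g(3/2)=\frac34\log\frac98\ge\frac1{12}$. Now let $x=m+\theta$ with
$m=\lfloor x\rfloor\ge2$. The remainder formula for linear interpolation gives
$\log x-\ell(x)=\theta(1-\theta)/(2\xi^2)$ for some $\xi\in[m,m+1]$. With
$\theta(1-\theta)\le1/4$ and $\theta^2(1-\theta)\le4/27$, we obtain
\begin{align}
 g(x)&\le\frac{(m+\theta)\theta(1-\theta)}{2m^2}
 \le\frac1{8m}+\frac{2}{27m^2}\notag\\
 &\le\frac1{16}+\frac1{54}<\frac1{12}.
\end{align}
Thus $\log x-\ell(x)\le\kappa/x$ for all $x\ge1$. Using this in step $(b)$
of~\eqref{eq:chain} proves~\eqref{eq:bound} with $\kappa$ in place of $1/4$.

Conversely, suppose that~\eqref{eq:bound} always holds with $C$ in place of
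$1/4$. Given a rational $x\in(1,2]$, choose $M$ and $n$ with $M/n=x$, and let
$\vect$ be uniform. Then $\nu=1$, and since $\ell$ is concave,
\begin{align}
 \frac Cx\ge\kl(\vect\Vert\topt)
 &=\log x-\frac1n\sum_{i=1}^n\ell(c_i)\notag\\
 &\ge\log x-\ell(x).
\end{align}
So $C\ge g(x)$ for all rational $x\in(1,2]$, and $C\ge\kappa$ by
continuity.\qed

\end{document}
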